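# A one-sided finite-sample Wilks inequality for concave gains and ROC curves in data mining

Claude

*Autonomous unpublished manuscript*

**Abstract**

The %response of a scoring rule is the response rate among its top-scored fraction of the population. Its validation estimate depends on an estimated cutoff, so binomial confidence limits can fail, and the usual repairs are justified only asymptotically. We show that the one-sided Wilks theorem for this problem holds as an inequality at every sample size. Suppose that the validation data are iid and that the response probability is nondecreasing in the score. If the top-scored responder is recoded as a nonresponder, then the empirical likelihood lower limit, with the ordinary normal critical value, has at least its nominal coverage. It needs no tuning parameter, and under a differentiability condition it agrees to first order with the Wald limit based on the true variance. The same inequality holds for a point on a concave ROC curve, and for the lift and the percentage of captured response when the baseline response rate is known. For upper limits, or without monotonicity, we find the exact worst-case noncoverage of a version with two recodings. For the lift with an unknown baseline, our guarantee needs a larger critical value.

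**Keywords:** confidence limit, empirical likelihood, finite-sample coverage, LIFT, order statistics, plus four correction, %response, ROC, Wilks theorem

## 1 Introduction

A marketing campaign contacts the $100r\%$ of a population that a predictive model scores highest. Before paying for the campaign, one would like to know how low its response rate could be. This calls for a lower confidence limit for the %response, computed from a validation sample.

Rosset et al. (2001) noticed that binomial intervals for LIFT measures can be miscalibrated. Jiang and Zhao (2014, 2015) traced this to the estimated cutoff. They showed that the asymptotic variance involves the response probability $\Lambda$ at the cutoff, and proposed local averaging and subsampling to account for it. Their technical report also found that every method it tried could undercover badly in moderate samples, and that a "plus four" correction helped in simulations.

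This suggests a question. *Is there a correction of the plus four kind that makes a limit with an estimated cutoff valid at every sample size, without lengthening it to first order?*

The difficulty is that the nuisance parameter is an entire curve. Even a monotone response curve can drop steeply at any location near the cutoff. In Section 5 we give such a curve for which the nominal 95% local averaging lower limit covers only about 79% of the time.

For lower limits and monotone response curves the answer is yes, and one altered observation is enough. Recode the top-scored responder as a nonresponder, and let $\ell_1$ be the one-sided empirical likelihood ratio statistic at the true %response. We prove that
$$P(\ell_1>z^2)\le 1-\Phi(z)$$
for every sample size, every $r\in(0,1)$ and every $z>0$. The right side is also the Wilks limit of the left side, so it cannot be lowered.

The proof has two parts. Monotonicity reduces a rejection to the event that the sample gains chart passes above one nonrandom point. That event forces an inequality between two uniform order statistics, whose probability has a Gaussian bound.

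Section 2 defines the limits and reviews related work. Section 3 states the main result. Section 4 treats upper limits, arbitrary scores, the other LIFT measures and the ROC curve. Section 5 gives examples, and Section 6 discusses what remains open. Appendix A contains two tail bounds, and Appendix B proves the propositions.

## 2 Lift measures

### 2.1 Notation and definitions

Let $Y\in\{0,1\}$ be the response and $S$ a fixed score. Break ties in $S$ at random, and let $U$ be the resulting upper-tail percentile of the score. Then $U$ is uniform on $(0,1)$, and a subject is contacted when $U\le r$, where $r\in(0,1)$ is given. The *gains curve* is
$$G(u)=P(Y=1,\ U\le u),\qquad 0\le u\le1 .$$
Every nondecreasing 1-Lipschitz function with $G(0)=0$ is a gains curve. Write $\theta=G(r)$, $\nu=r-\theta$ and $\pi_0=G(1)=EY$. The measures of interest are:

(i) the %response, $\pi=\theta/r$;

(ii) the %captured.response, $\kappa=\theta/\pi_0$;

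(iii) the lift, $\kappa/r$.

When the payoff from an uncontacted subject does not depend on $Y$, the expected profit is a known affine function of $\pi$.

**Condition 1:** There is a $\lambda\in[0,1]$ such that $G(u)\le G(r)+\lambda(u-r)$ for all $u\in[0,1]$.

If $E(Y|S=s)$ is nondecreasing in $s$, then $G$ is concave and Condition 1 holds for every $r$. This covers any calibrated score and its increasing transformations. The condition itself is weaker. It says only that $r$ would be a most profitable depth for some cost $\lambda$ per contact. It involves no smoothness, and $\lambda$ need not be known.

### 2.2 Likelihood ratio limits from the validation sample

Unless stated otherwise, the validation sample consists of $m$ iid copies of $(Y,S)$. Let $T(j)$ be the number of responders among the $j$ top-scored subjects. Extend $T$ to $[0,m]$ by linear interpolation, with $T(0)=0$. The usual estimates are $\tilde\pi=T(mr)/(mr)$ and $\tilde\kappa=T(mr)/T(m)$. Recoding the $k$ top-scored responders as nonresponders changes $T$ into
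$$T_k(x)=\max\{T(x)-k,\ 0\}.$$

Let $K(a,b)=a\log(a/b)+(1-a)\log\{(1-a)/(1-b)\}$. Put $K_+(a,b)=K(a,b)$ if $a>b$, and $K_+(a,b)=0$ otherwise. Put $K_-(a,b)=K(a,b)$ if $a<b$, and $K_-(a,b)=0$ otherwise. For a candidate value $p$ of the %response, define
$$\ell_k(p)=2\min_{0\le x\le m}\Big\{mK\Big(\frac xm,r\Big)+xK_+\Big(\frac{T_k(x)}x,p\Big)\Big\},\tag{1}$$
where the second term is $0$ at $x=0$.

This is the one-sided empirical likelihood ratio statistic for the recoded data, with the cutoff profiled out. The second term is the binomial deviance at depth $x$. The first term is the price of moving the depth away from $mr$.

The function $\ell_k$ is nonincreasing, and it is continuous on $(0,1)$. The lower limit is
$$L_k(z)=\inf\{p\in[0,1]:\ \ell_k(p)\le z^2\}.$$
The upper limit $\bar L_k(z)$ is one minus the lower limit computed from the responses $1-Y$. By Pinsker's inequality, only depths with $|x-mr|\le z\sqrt m/2$ affect either limit.

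### 2.3 Relation to the literature

The intervals of Jiang and Zhao (2015), and the bands and tests of Ash and Hughes-Oliver (2022), are asymptotic. So are the empirical likelihood methods for ROC curves of Claeskens et al. (2003) and the score interval of Huang et al. (2023). For empirical likelihood in general, see Owen (2001). Miller (2024) studies an unsmoothed likelihood ratio for two quantiles, close to our two-sample statistic. He finds it conservative in simulations but proves no finite-sample guarantee.

Finite-sample bounds for ROC curves go back to Hilgers (1991), whose rectangles pay separately for the two coordinates. There are also general ways to combine finite-sample validity with first-order sharpness, by spending part of the error probability on a preliminary confidence set (Berger and Boos 1994; Romano and Wolf 2000). Our result shows that no such step is needed here. We have not found an earlier finite-sample guarantee at the normal critical value for a likelihood ratio with an estimated cutoff.

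For a single binomial proportion, the corresponding inequality is due to Alfers and Dinges (1984), with a full proof by Zubkov and Serov (2013). The idea of a one-unit shift comes from there. Harremoës (2016) gives related bounds in other one-parameter families. Belomestny et al. (2023) use complex analysis to bound Dirichlet weighted sums, up to a factor $1+\varepsilon$ and for large enough parameters. The tail bounds of Appendix A belong to this line of work. We use them as tools, prove them in full, and claim no priority for them.

## 3 Finite-sample coverage for the %response

Write $\bar\Phi=1-\Phi$ for the standard normal tail probability.

**Proposition 1** *Assume Condition 1. For every $m\ge1$ and every $z>0$,*
$$P\{L_1(z)>\pi\}\ \le\ P\{\ell_1(\pi)>z^2\}\ \le\ \bar\Phi(z).$$

Thus $L_1(1.645)$ is a 95% lower limit for every monotone response curve, however steep, and however few responders the sample contains. The next result shows that the guarantee costs nothing to first order.

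**Proposition 2** *Assume that $0<\pi<1$ and that $G$ is differentiable at $r$, with $G'(r)=\Lambda$. Put*
$$\sigma^2=r^{-1}\{\pi(1-\pi)+(1-r)(\pi-\Lambda)^2\}.$$
*For fixed $k\ge0$ and $z>0$, as $m\to\infty$,*
$$L_k(z)=\tilde\pi-z\sigma/\sqrt m+o_p(m^{-1/2}),\qquad \bar L_k(z)=\tilde\pi+z\sigma/\sqrt m+o_p(m^{-1/2}),$$
*and $P\{L_k(z)>\pi\}\to\bar\Phi(z)$.*

**Remark 1** Here $\sigma^2/m$ is the asymptotic variance in Corollary 1 of Jiang and Zhao (2014). So $L_1$ matches, to first order, the Wald limit of a user who knows $\Lambda$. No bandwidth or number of subsamples has to be chosen, because the minimization in (1) supplies the term in $\Lambda$.

## 4 Other confidence limits

### 4.1 Upper limits and arbitrary scores

Let $Z_1,Z_2$ be independent standard normal variables, and define
$$Q(z)=P\{(Z_1)_+^2+(Z_2)_+^2>z^2\}=\bar\Phi(z)+\tfrac14e^{-z^2/2},\qquad z>0.$$
Mixtures of this type are familiar as limiting laws at corners of a parameter set (Chernoff 1954). Here $Q$ is the exact worst case over all sample sizes.

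**Proposition 3** *For every distribution of $(Y,S)$, every $m\geq1$ and every $z>0$,*
$$P\{L_2(z)>\pi\}\le Q(z),\qquad P\{\bar L_2(z)<\pi\}\le Q(z).$$
*For each $r$, the supremum of each probability over all $m$ and all distributions equals $Q(z)$. For the upper limit, this remains true when the supremum is restricted to concave $G$.*

We have $Q(2.06)<0.05$ and $Q(2.36)<0.025$. Under Condition 1, the interval $[L_1(1.96),\bar L_2(2.36)]$ therefore has coverage at least 95% for every $m$. In the setting of Proposition 2, it is about 10% longer than the Wald interval.

The difference between lower and upper limits is not peculiar to the likelihood ratio. Call a statistic *order preserving* if it is a nondecreasing function of $(T(1),\dots,T(m))$. For such a statistic, adding a responder or moving one up the ranking never lowers its value. Both $L_k$ and $\bar L_k$ are order preserving.

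**Proposition 4** *Let $G_1,G_2$ be concave gains curves with the same $\pi\in(0,1)$, differentiable at $r$ with different slopes. Let $L$ be an order preserving statistic for each $m$, and let $z>0$. Below, $\sigma$ takes the value belonging to each curve.*

*(i) If $L=\tilde\pi-z\sigma/\sqrt m+o_p(m^{-1/2})$ under both curves, then $\liminf P(L>\pi)>\bar\Phi(z)$ under the curve $\max(G_1,G_2)$.*

*(ii) If $L=\tilde\pi+z\sigma/\sqrt m+o_p(m^{-1/2})$ under both curves, then $\liminf P(L<\pi)>\bar\Phi(z)$ under the concave curve $\min(G_1,G_2)$.*

So no order preserving method can have the properties in Propositions 1 and 2 without a shape condition. Nor can it have them for upper limits, even under concavity.

### 4.2 Lift, captured response and ROC

Assume $0<\pi_0<1$. The distribution functions of $U$ among responders and nonresponders are
$$F_1(u)=G(u)/\pi_0,\qquad F_0(u)=\{u-G(u)\}/(1-\pi_0).$$
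The ROC curve is traced by $(F_0(u),F_1(u))$. At depth $r$ it passes through $(y,\kappa)$, where $y=F_0(r)$. Condition 1 says that the ROC curve has a supporting line from above at this point, as every concave ROC curve does. It also implies $\kappa\ge r\ge y$.

Suppose that the sample consists of $m_1$ iid responders and, independently, $m_0$ iid nonresponders, with $m=m_0+m_1$. These sizes may be fixed by design, as when responders are oversampled. Under iid sampling we condition on them. Define
$$\ell^*(y',\kappa')=2\min_{0\le x\le m}\Big\{m_1K_+\Big(\frac{T(x)-1}{m_1},\kappa'\Big)+m_0K_-\Big(\frac{x-T(x)+1}{m_0},y'\Big)\Big\},$$
and set $\ell^*=0$ if $m_0m_1=0$. This is the two-sample likelihood ratio statistic with a one-unit shift in each sample.

A candidate baseline $q$ and a candidate $\kappa'$ determine the false positive rate $y(q,\kappa')=(r-q\kappa')/(1-q)$. We define lower limits for $\kappa$ with a known and an unknown baseline, respectively:
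$$L^*(z)=\inf\{\kappa'\in[r,1]:\ \ell^*(y(\pi_0,\kappa'),\kappa')\le z^2\},$$
$$L^\dagger(z)=\inf\Big\{\kappa'\in[r,1]:\ \inf_{0<q<1}\Big[2mK_-\Big(\frac{m_1+1}m,q\Big)+\ell^*(y(q,\kappa'),\kappa')\Big]\le z^2\Big\}.$$
Dividing by $r$ gives lower limits for the lift.

**Proposition 5** *Assume Condition 1 and $0<\pi_0<1$, and let $z>0$.*

*(i) For all $m_0,m_1$, we have $P\{\ell^*(y,\kappa)>z^2\}\le\bar\Phi(z)$. In particular, $P\{L^*(z)>\kappa\}\le\bar\Phi(z)$.*

*(ii) Under iid sampling, $P\{L^\dagger(z)>\kappa\}\le Q(z)$ for every $m$.*

*(iii) Assume also that $G'(r)=\Lambda\in(0,1)$ exists, that $\kappa>r$, and that $m_1/m$ has a limit in $(0,1)$. Then $P\{\ell^*(y,\kappa)>z^2\}\to\bar\Phi(z)$. Under iid sampling,*
$$L^\dagger(z)=\tilde\kappa-z\sqrt{var(\tilde\kappa)}+o_p(m^{-1/2}),$$
*where $var(\tilde\kappa)$ is the asymptotic variance of $\tilde\kappa$.*

**Remark 2** *(ROC curves.)* The statistic $\ell^*$ does not involve $\pi_0$ or $r$. Hence, for any concave ROC curve and any given false positive rate $y\in(0,1)$, the limit $\inf\{\kappa':\ell^*(y,\kappa')\le z^2\}$ exceeds the true sensitivity with probability at most $\bar\Phi(z)$. This holds for all sample sizes and needs no density estimate.

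## 5 Three analytic examples

All three examples use $z=1.645$.

**Case I: (the limit adapts to the chart)**

Let $m=1000$ and $r=0.1$. Suppose first that exactly the top 200 subjects respond. Then (1) gives $L_1\approx0.96$, close to the Clopper–Pearson limit $0.97$ for 100 successes in 100 trials.

Suppose instead that exactly the top 100 respond. The estimate $\tilde\pi=1$ is unchanged, but a slightly deeper cutoff would now reach only nonresponders. Formula (1) reduces to $2000K(0.099,\,0.1p)=z^2$, which gives $L_1\approx0.84$.

**Case II: (some recoding is necessary)**

Let $Y$ be independent of $S$, with $\pi=0.1/(mr)$ and $m\to\infty$. Only depths with $x/(mr)\to1$ matter in (1). One responder above all of these depths gives
$$\ell_0(\pi)\ge2(0.1-1-\log0.1)+o(1)\approx2.805>z^2 .$$
The noncoverage of the uncorrected limit $L_0$ is therefore at least $1-e^{-0.1}\approx0.095$ in the limit.

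**Case III: (local averaging has no such guarantee)**

Let $S=1-U$ and $Y=I(U\le r-m^{-2/5})$, which is a monotone response curve. With probability tending to one, $\tilde\pi=T(m)/(mr)$. This is asymptotically normal about $\pi$, with variance $(1-r)/(mr)$.

The local average with bandwidth $m^{-1/3}$ tends to $1/2$, and $\tilde\pi\to1$. The estimated variance is thus asymptotic to $(1-r)/(4mr)$, with or without the plus four correction. The noncoverage of the local averaging lower limit tends to $\bar\Phi(z/2)\approx0.205$. That of $L_1$ is at most $0.05$ for every $m$.

## 6 Discussions

For a monotone scoring rule, recoding one responder turns the Wilks approximation for the lower limit of the %response into a guarantee. The same holds for concave ROC curves, with one shift in each sample.

We have fallen short in one case. For the lift with an unknown baseline, our 95% guarantee uses $2.06$ in place of $1.645$, so the margin is asymptotically about 25% larger than the Wald margin. The reason is that the point which the chart must pass then depends on the random total $m_1$. We do not know whether a bounded number of recodings would allow the normal critical value there.

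All our guarantees concern a depth $r$ and a score that are chosen independently of the validation data. Several depths can be covered simultaneously by a union bound.

## Appendix A: Two tail bounds

The first lemma improves the Chernoff bound $e^{-z^2/2}$ to $\bar\Phi(z)$ for positive combinations of exponential variables. Its proof uses a path of steepest descent, as in Lugannani and Rice (1980), and a polar formula for the normal tail, as in Craig (1991).

**Lemma 1** *Let $E_1,\dots,E_N$ be independent standard exponential variables, and let $v_l\in[0,1)$ and $z>0$. If $c+\sum_l\log(1-v_l)\ge z^2/2$, then $P(\sum_lv_lE_l\ge c)\le\bar\Phi(z)$.*

**Proof:**

Note that $c>0$. We may discard zero weights, and the claim is trivial if none remain. Put
$$\Psi(w)=cw+\sum_l\log(1-v_lw).$$
On the real interval $w<1/\max_l v_l$, this function is strictly concave, with $\Psi(0)=0$ and $\Psi(1)\ge z^2/2$. It tends to $-\infty$ at the right endpoint. So it has a maximizer $s>0$, and $\Psi(s)\ge z^2/2$.

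Let $P_c$ be the probability in question. In this proof only, $\pi$ denotes the circle constant. Laplace inversion gives
$$P_c=\frac1\pi\,\mathrm{Im}\int_s^{s+i\infty}e^{-\Psi(w)}\frac{dw}w .$$

*The path.* Write $w=\alpha+i\beta$ with $\beta>0$. Then
$$\mathrm{Im}\,\Psi'(w)=-\beta\sum_l\frac{v_l^2}{|1-v_lw|^2}<0 .$$
Thus, as $\alpha$ runs over the real line, $\mathrm{Im}\,\Psi$ decreases strictly from $c\beta$ to $c\beta-N\pi$. For $0<\beta<N\pi/c$ it has a unique zero $\alpha(\beta)$, which is smooth in $\beta$.

The ratio $\mathrm{Im}\,\Psi/\beta$ extends smoothly to $\Psi'(\alpha)$ at $\beta=0$ near $\alpha=s$, and $\Psi''(s)<0$. So the path $w=\alpha(\beta)+i\beta$ starts smoothly at $s$. Also $\alpha(\beta)\to+\infty$ as $\beta\uparrow N\pi/c$. Along the path $\Psi$ is real, and
$$d\Psi/d\beta=|\Psi'|^2/(-\mathrm{Im}\,\Psi')>0 .$$
Hence $\Psi$ increases from $\Psi(s)$ to $\infty$.

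The integrand has only real poles, and it is $O(|w|^{-2})$ at infinity in $\mathrm{Re}\,w\ge s$. We may therefore move the integral to this path. With $\phi=\arg w$, integration by parts gives
$$P_c=\frac1\pi\int e^{-\Psi}\,d\phi=\frac1\pi\int_{\Psi(s)}^\infty\phi\,e^{-\Psi}\,d\Psi.\tag{2}$$

*The angle.* Fix $w$ on the path with $\beta>0$. Choose a complex number $\omega$ with $\mathrm{Re}\,\omega=\cos^2\phi$ and $\mathrm{Re}(\omega w)=s$. For $0\le v<1/s$, let
$$\psi(v)=\mathrm{Re}\{\omega\log(1-vw)\}-\log(1-vs).$$
Then $\psi(0)=0$, and
$$\psi'(v)=\frac s{1-vs}-\frac{s-v\alpha^2}{|1-vw|^2}=\frac{v(s-\alpha)^2+v^2s\beta^2}{(1-vs)|1-vw|^2}\ge0 .$$
Summing the inequalities $\psi(v_l)\ge0$ gives
$$\Psi(w)\cos^2\phi=\mathrm{Re}\{\omega\Psi(w)\}\ge\Psi(s).$$
In particular $\cos\phi$ never vanishes, so it stays positive. Hence $\phi\le\arccos\sqrt{\Psi(s)/\Psi(w)}$.

Polar coordinates for a bivariate standard normal vector give
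$$\bar\Phi(\sqrt{2a})=\frac1\pi\int_a^\infty\arccos\sqrt{a/t}\;e^{-t}\,dt,\qquad a>0 .$$
Comparison with (2) shows that $P_c\le\bar\Phi(\sqrt{2\Psi(s)})\le\bar\Phi(z)$. Q.E.D.

Now let $W_{(1)}<\dots<W_{(n)}$ be uniform order statistics. A *profile* for this sample is a continuous piecewise linear function $\tau$ on $[0,1]$ with the following properties:

- $\tau(0)=0$ and $\tau(1)=n$;
- its knots are $0<w_1<\dots<w_d<1$, and its successive slopes are $b_0\ge\dots\ge b_d>0$;
- $\tau(w_d)\le n-1$.

To a profile we attach
$$\xi=\sum_{j=1}^d(b_{j-1}-b_j)\big\{W_{(\lceil\tau(w_j)\rceil+1)}-w_j\big\},\qquad D=\int_0^1\tau'\log(\tau'/n)\,dw .$$

**Lemma 2** *Take finitely many independent uniform samples, each with a nonrandom profile. If $2\sum D=z^2$ with $z>0$, then $P(\sum\xi\le0)\le\bar\Phi(z)$. Both sums run over the samples.*

**Proof:**

Consider one sample. Put
$$\gamma_j=(b_{j-1}-b_j)w_j,\qquad c=-\sum_j\gamma_j\log w_j,\qquad g(t)=\sum_j\gamma_jI\{\tau(w_j)\le t\}.$$
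Away from the knots, $\tau(w)-g(\tau(w))=w\tau'(w)$. It follows that $0\le g(t)\le t$, so the weights $v_l=g(l-1)/l$ lie in $[0,1)$.

By the representation of Rényi (1953), we may write $W_{(i)}=\exp(-\sum_{l=i}^nE_l/l)$. Since $W-w\ge w\log(W/w)$, we obtain
$$\xi\ge c-\sum_{l=1}^nv_lE_l .$$
For $l-1<t<l$ we have $v_l\le g(t)/t$. Therefore
$$\sum_l\log(1-v_l)\ge\int_0^n\log\Big(1-\frac{g(t)}t\Big)dt=\int_0^1\tau'\log\frac{w\tau'}{\tau}\,dw=D-c .$$
The last step uses $\int\tau'\log\tau\,dw=n\log n-n$ and $\int\tau'\log w\,dw=-c-n$. The second of these follows from $\tau'=b_d+\sum_j(b_{j-1}-b_j)I(w<w_j)$ and $b_d+\sum_j\gamma_j=n$.

Add both displayed inequalities over the samples and apply Lemma 1. Q.E.D.

We also use the binomial inequality of Zubkov and Serov (2013), in the following form. If $X\sim Bin(n,p)$ and $z>0$, then
$$P\{2nK_+((X-1)/n,\,p)>z^2\}\le\bar\Phi(z).\tag{3}$$
Applied to $n-X$, it gives the same bound for $2nK_-((X+1)/n,\,p)$.

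## Appendix B: Technical proofs

**Preliminaries:**

Let $N_1(u)$ and $N_0(u)$ count the sampled responders and nonresponders with $U\le u$. The counts satisfy $T(N_1(u)+N_0(u))=N_1(u)$, and both $T(x)$ and $x-T(x)$ are nondecreasing. For $0\le x\le m$ and every $u$, it follows that
$$\min\{N_1(u),\,x-N_0(u)\}\le T(x)\le\max\{N_1(u),\,x-N_0(u)\}.\tag{4}$$
The left inequality is an equality for some $u$. To see this, choose $u$ to include the top $\lceil x\rceil$ subjects if the last of them is a responder, and the top $\lfloor x\rfloor$ subjects otherwise.

An iid sample can be generated from iid uniform variables $W_1,\dots,W_m$ as follows. Write $G_0(u)=u-G(u)$, and use left-continuous inverses. If $W_i\le\pi_0$, set $Y_i=1$ and $U_i=G^{-1}(W_i)$. Otherwise set $Y_i=0$ and $U_i=G_0^{-1}(1-W_i)$. Then, almost surely, for all $u$,
$$N_1(u)=\#\{i:W_i\le G(u)\},\qquad N_0(u)=\#\{i:W_i\ge1-u+G(u)\}.\tag{5}$$

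For real $t,f\ge0$ with $t+f\le m$, put
$$D(t,f)=t\log\frac t{m\theta}+f\log\frac f{m\nu}+(m-t-f)\log\frac{m-t-f}{m(1-r)} .$$
With $x=t+f$, this equals $mK(x/m,r)+xK(t/x,\pi)$. Since $K_+$ is nondecreasing in its first argument,
$$T(t+f)\le t+k\quad\Longrightarrow\quad\ell_k(\pi)\le2D(t,f).\tag{6}$$

**Proof of Proposition 1:**

The first inequality follows from the definition of $L_1$. If $\pi=1$, then $\ell_1(\pi)=0$. If $\pi=0$, Condition 1 forces $G\equiv0$, and again $\ell_1(\pi)=0$. So let $0<\pi<1$.

*Choice of a nonrandom point.* Put $\mu=\theta-\lambda r$, so that $\lambda+\mu=\theta+\lambda(1-r)>0$. For $0\le s\le1/(\lambda+\mu)$, define
$$b_0=m\{1+s(1-\lambda-\mu)\},\qquad b_1=m(1-s\mu),\qquad b_2=m\{1-s(\lambda+\mu)\}.$$
Then $b_0\ge b_1\ge b_2\ge0$. Set $t=\theta b_0$ and $f=\nu b_2$. A direct calculation gives $m-t-f=(1-r)b_1$.

At $s=0$ we have $D(t,f)=0$. Fix the largest $s$ in the allowed range for which $2D(t,f)\le z^2$. The resulting point $(t,f)$ does not depend on the data.

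By (6), the event $\ell_1(\pi)>z^2$ implies $T(t+f)>t+1$. This is impossible if $f\le1$, so we may assume $f>1$. Then $s$ is not the right endpoint of its range. Hence $b_2>0$ and, by continuity, $2D(t,f)=z^2$.

*Reduction to order statistics.* Suppose $T(t+f)>t+1$. By the equality case of (4), some $u$ satisfies $N_1(u)>t+1$ and $N_0(u)<f-1$. The counts are integers, so $N_1(u)\ge\lceil t\rceil+1$ and $m-N_0(u)\ge\lceil m-f\rceil+1$. By (5),
$$W_{(\lceil t\rceil+1)}\le G(u),\qquad W_{(\lceil m-f\rceil+1)}\le1-u+G(u).$$
Combining these with weights $1-\lambda$ and $\lambda$ gives
$$(1-\lambda)\{W_{(\lceil t\rceil+1)}-\theta\}+\lambda\{W_{(\lceil m-f\rceil+1)}-(1-\nu)\}\le G(u)-\theta-\lambda(u-r)\le0.\tag{7}$$
The last step is Condition 1. The random depth $u$ has now been eliminated.

*The Gaussian bound.* Take the profile through $(0,0)$, $(\theta,t)$, $(1-\nu,m-f)$ and $(1,m)$. Its slopes are $b_0,b_1,b_2$, and its value of $D$ is $D(t,f)=z^2/2$. Since $b_0-b_1=ms(1-\lambda)$ and $b_1-b_2=ms\lambda$, its $\xi$ is $ms$ times the left side of (7). Lemma 2 bounds the probability of (7) by $\bar\Phi(z)$. Q.E.D.

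**Proof of Proposition 2:**

For later use, assume at first only that $G$ has one-sided derivatives at $r$. Let $\Gamma(v)=\lim_{\epsilon\downarrow0}\{G(r+\epsilon v)-\theta\}/\epsilon$, and put
$$\Delta_1=m^{-1/2}\{N_1(r)-m\theta\},\qquad\Delta=m^{-1/2}\{N_1(r)+N_0(r)-mr\}.$$
By (5) and the asymptotic equicontinuity of the uniform empirical process, uniformly for bounded $v$,
$$N_1(r+v/\sqrt m)=m\theta+\sqrt m\{\Delta_1+\Gamma(v)+o_p(1)\},$$
$$(N_1+N_0)(r+v/\sqrt m)=mr+\sqrt m\{\Delta+v+o_p(1)\}.$$
Since $T$ is 1-Lipschitz, it follows that, uniformly for bounded $a$,
$$T(mr+a\sqrt m)=m\theta+\sqrt m\{\Delta_1+\Gamma(a-\Delta)+o_p(1)\}.\tag{8}$$

Take $p=\pi+h/\sqrt m$ and $x=mr+a\sqrt m$ in (1). The objective is $O_p(1)$ at $a=0$, and it is at least $4a^2$ by Pinsker's inequality. So the minimizing $a$ is $O_p(1)$. Taylor expansion of $K$ gives, uniformly for bounded $h$,
$$\ell_k(\pi+h/\sqrt m)=\min_a\Big\{\frac{a^2}{r(1-r)}+\frac{[\Delta_1+\Gamma(a-\Delta)-\pi a-rh]_+^2}{r\pi(1-\pi)}\Big\}+o_p(1).\tag{9}$$

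Now let $\Gamma(v)=\Lambda v$ and $Z=(\Delta_1-\Lambda\Delta)/r$. Then $Z$ is asymptotically $N(0,\sigma^2)$, and (8) gives
$$\sqrt m(\tilde\pi-\pi)=Z+o_p(1).\tag{10}$$
The minimum in (9) equals $(Z-h)_+^2/\sigma^2$. As $\ell_k$ is monotone, $\sqrt m\{L_k(z)-\pi\}=Z-z\sigma+o_p(1)$. This proves the claims for $L_k$. Replacing $Y$ by $1-Y$ leaves $\sigma$ unchanged and proves the claim for $\bar L_k$. Q.E.D.

**Proof of Proposition 3:**

By symmetry it suffices to treat the lower limit, and we may assume $\pi<1$. Write $N_i=N_i(r)$ and $\rho=\nu/(1-\theta)$. Then $N_1\sim Bin(m,\theta)$, and given $N_1$ we have $N_0\sim Bin(m-N_1,\rho)$.

Add an independent Bernoulli$(\rho)$ variable to $N_0$ and call the sum $X$. Given $N_1$, we have $X\sim Bin(n,\rho)$ with $n=m-N_1+1$. Set
$$t=\max\{N_1-1,\,m\theta\},\qquad\hat\rho=\min\{\rho,\,(X+1)/n\},\qquad f=(m-t)\hat\rho .$$
Since $m-t\le n$, we have $f\le X+1\le N_0+2$. By (4) with $u=r$, $T(t+f)\le t+2$. Also $D(t,f)=mK(t/m,\theta)+(m-t)K(\hat\rho,\rho)$. So (6) gives
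$$\ell_2(\pi)\le2mK_+\Big(\frac{N_1-1}m,\theta\Big)+2nK_-\Big(\frac{X+1}n,\rho\Big).$$
By (3), the first term is stochastically at most $(Z_1)_+^2$. Conditionally on $N_1$, the second is stochastically at most $(Z_2)_+^2$. This proves the bound $Q(z)$.

For sharpness, let the response probability be $\pi\in(0,1)$ on $U\le r$ and $1$ on $U>r$. Then $\Gamma(v)=\pi v+(1-\pi)v_+$. The variables $(\Delta_1-\pi\Delta)/\sqrt{r\pi(1-\pi)}$ and $-\Delta/\sqrt{r(1-r)}$ converge jointly to $(Z_1,Z_2)$. By (9), $\ell_2(\pi)$ converges in distribution to
$$\min_a\big\{a^2+[Z_1+C(a+Z_2)_+]_+^2\big\},\qquad C^2=(1-r)(1-\pi)/\pi .$$
As $\pi\downarrow0$, this increases to $(Z_1)_+^2+(Z_2)_+^2$. By continuity of $\ell_2$, the event $\ell_2(\pi)>z^2$ implies $L_2(z)>\pi$. So the supremum is $Q(z)$.

Replacing $Y$ by $1-Y$ in this example gives a concave gains curve. This proves the last assertion. Q.E.D.

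**Proof of Proposition 4:**

Generate the samples for all the curves from the same $W_1,\dots,W_m$. By (4) and (5), $T(x)=\max_u\min\{N_1(u),x-N_0(u)\}$ is nondecreasing in $G$. Let $L^{(j)}$ be the value of $L$ under $G_j$. Then $L\ge\max_jL^{(j)}$ under $\max(G_1,G_2)$, and $L\le\min_jL^{(j)}$ under $\min(G_1,G_2)$.

All four curves have the same value at $r$. They therefore have the same $\pi$ and the same pair $(\Delta_1,\Delta)$, whose normal limit is nondegenerate. By (10), the standardized errors of $\tilde\pi$ under $G_1$ and $G_2$ converge jointly to standard normal variables $A_1,A_2$. Their correlation is less than one, because the slopes differ.

The two lower limits in the statement are thus at least $P(\max_jA_j>z)$ and $P(\min_jA_j<-z)$, respectively. Both exceed $\bar\Phi(z)$. Q.E.D.

**Proof of Proposition 5:**

(i) Condition 1 at $u=0$ and $u=1$ gives $\theta\ge r\pi_0$, so $\kappa\ge r\ge y$. If $\kappa=1$ or $y=0$, then $\ell^*(y,\kappa)=0$, by taking $x=m$ or $x=0$. So assume $0<y,\kappa<1$ and $m_0,m_1\ge1$.

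With $c_1=(1-\lambda)\pi_0$ and $c_0=\lambda(1-\pi_0)$, Condition 1 reads
$$c_1\{F_1(u)-\kappa\}\le c_0\{F_0(u)-y\}\quad\text{for all }u.\tag{11}$$
For $s\ge0$, put
$$t=m_1\kappa+sc_1\kappa(1-\kappa),\qquad f=m_0y-sc_0y(1-y),$$
$$D^*=m_1K(t/m_1,\kappa)+m_0K(f/m_0,y).$$
Fix the largest $s$ for which $t\le m_1$, $f\ge0$ and $2D^*\le z^2$.

If $T(t+f)\le t+1$, then taking $x=t+f$ shows that $\ell^*(y,\kappa)\le2D^*\le z^2$. So a rejection implies $T(t+f)>t+1$. By (4), some $u$ then satisfies $N_1(u)>t+1$ and $N_0(u)<f-1$. This is impossible unless $t<m_1-1$ and $f>1$, in which case $2D^*=z^2$.

Transform the responders by $W^1=F_1(U)$ and the nonresponders by $W^0=1-F_0(U)$. These are independent uniform samples. The two inequalities for the counts give
$$W^1_{(\lceil t\rceil+1)}\le F_1(u),\qquad W^0_{(\lceil m_0-f\rceil+1)}\le1-F_0(u).$$
By (11),
$$c_1\{W^1_{(\lceil t\rceil+1)}-\kappa\}+c_0\{W^0_{(\lceil m_0-f\rceil+1)}-(1-y)\}\le0 .$$
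Apply Lemma 2 with the one-knot profiles through $(\kappa,t)$ and $(1-y,m_0-f)$. Their slopes drop by $sc_1$ and $sc_0$, and their values of $D$ add up to $D^*$. This gives the bound $\bar\Phi(z)$. The claim for $L^*$ follows because $y(\pi_0,\kappa)=y$.

(ii) Take $q=\pi_0$ and $\kappa'=\kappa$ in the definition of $L^\dagger$. The first term is stochastically at most $(Z_1)_+^2$ by (3). Given $m_1$, the second is stochastically at most $(Z_2)_+^2$ by (i).

(iii) The assumption on $\Lambda$ implies $0<y,\kappa<1$. The derivatives of $F_1$ and $F_0$ at $r$ are $d_1=\Lambda/\pi_0>0$ and $d_0=(1-\Lambda)/(1-\pi_0)>0$. For $i=0,1$, put
$$e_i=\sqrt m\{N_i(r)/m_i-F_i(r)\},\qquad V_i=(m/m_i)F_i(r)\{1-F_i(r)\}.$$
As in the proof of (8), uniformly for bounded $v$,
$$N_i(r+v/\sqrt m)/m_i=F_i(r)+m^{-1/2}\{e_i+d_iv+o_p(1)\}.\tag{12}$$
The two terms in $\ell^*$ are monotone in $x$ in opposite directions, and $d_0,d_1>0$. So the minimum occurs at $v=O_p(1)$. Expanding $K$ and minimizing over $v$ gives, uniformly for bounded $h_0,h_1$,
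$$\ell^*\Big(y+\frac{h_0}{\sqrt m},\kappa+\frac{h_1}{\sqrt m}\Big)=\frac{[d_0(e_1-h_1)-d_1(e_0-h_0)]_+^2}{d_0^2V_1+d_1^2V_0}+o_p(1).\tag{13}$$
Setting $h_0=h_1=0$ proves the first claim.

For the second claim, put
$$Z^*=(1-\pi_0)(d_0e_1-d_1e_0),\qquad V=(1-\pi_0)^2(d_0^2V_1+d_1^2V_0),$$
$$e=\sqrt m(m_1/m-\pi_0),\qquad B=d_1(\kappa-y)>0.$$
Take $q=\pi_0+\beta/\sqrt m$ and $\kappa'=\kappa+h/\sqrt m$. These correspond in (13) to $h_1=h$ and $h_0=-\{\pi_0h+(\kappa-y)\beta\}/(1-\pi_0)+o(1)$.

For $\kappa'\ge r$, the term $\ell^*(y(q,\kappa'),\kappa')$ is nonincreasing in both $q$ and $\kappa'$. Together with Pinsker's inequality, this confines the inner infimum in $L^\dagger$ to $\beta=O_p(1)$. Up to $o_p(1)$, that infimum is
$$\min_\beta\Big\{\frac{(\beta-e)_+^2}{\pi_0(1-\pi_0)}+\frac{(Z^*-h-B\beta)_+^2}V\Big\}=\frac{(Z^*-Be-h)_+^2}{V+B^2\pi_0(1-\pi_0)} .$$

By (12), the total count equals $mr$ at $v=-\pi_0e_1-(1-\pi_0)e_0-(\kappa-y)e+o_p(1)$. Hence
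$$\sqrt m(\tilde\kappa-\kappa)=e_1+d_1v+o_p(1)=Z^*-Be+o_p(1).$$
The variables $e_0,e_1,e$ are asymptotically independent. So the last denominator converges to the asymptotic variance of $\sqrt m\,\tilde\kappa$. Monotonicity in $\kappa'$ now gives the expansion of $L^\dagger$. Q.E.D.
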